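# Prototype-Anchored Learning with Exponentially Many Classes under Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2022) proved that, with $k\le d+1$ class prototypes anchored at a regular simplex in $\mathbb R^d$, every feature collapses onto its prototype and the minimal sample margin is maximized, however imbalanced the data are. We extend this guarantee to exponentially many classes and to arbitrary instance-dependent noise in which the clean label is more likely than each wrong label by at least $\delta$. For $k\ge e^{1/\delta}$, we construct anchors and a convex loss in dimension $O(\delta^{-1}\log k)$ that give exact collapse onto the clean prototypes. The resulting margin is at least $1-\sqrt\delta$ times the optimum. For $\delta\le 1/20$, we prove that this dimension is optimal up to a constant among all anchors and all convex losses. For smaller $k$, the construction uses an additional factor $O(\log\log k)$.

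## 1 Introduction

Classifiers are often trained on annotations that are both skewed and partly wrong. Prototype-anchored learning (PAL), introduced by Zhou et al. (2022), addresses this by freezing the classifier at a configuration of maximal margin and training only the features. Their main result (Theorem 4.1) states that, for simplex anchors, the margin-based loss yields $z_i=w_{y_i}$ and the largest minimal margin $\frac{k}{k-1}$, for any class sizes. Their Proposition 4.3 reaches the same margin under symmetric noise with a linear loss. Two situations are not covered.

**Many Classes.** The simplex exists only if $k\le d+1$. In retrieval and identification problems, $k$ is much larger than $d$.

**Instance-dependent Noise.** Annotators confuse some classes more than others, and the confusion varies between samples. Arbitrarily weak noise of this kind can move the minimizer of the margin-based loss off the prototype.

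In this work, we treat both situations together. The only assumption on the noise is that the clean label leads every other label by a gap $\delta$. The noise rate may be close to $1$, and the transition probabilities need not be known. Our contributions are as follows:

- We give a condition on the anchors, satisfied by the simplex, under which a convex loss produces exact collapse for all class sizes and all noise with gap $\delta$.
- We construct such anchors with nearly maximal margin in dimension $O(\delta^{-1}\log k)$ when $k\ge e^{1/\delta}$, and $O(\delta^{-1}\log k\log\log k)$ in general.
- We prove a lower bound for every convex loss. For small $\delta$ and $d\gtrsim\delta^{-2}$, the largest number of classes that admits exact collapse is $\exp(\Theta(\delta d))$.

## 2 Related Works

### 2.1 Class-imbalanced Learning

Yang et al. (2022) also proved collapse under imbalance for a fixed simplex classifier. Beyond the simplex, Jiang et al. (2024) described maximal-margin prototypes as softmax codes and found that the optimal margin is $1$ for $d+2\le k\le 2d$. Alcala et al. (2026) proved that optimal features and prototypes coincide in that range. These results assume clean labels.

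### 2.2 Noise-tolerant Learning

Symmetric losses (Ghosh et al., 2017) and asymmetric losses (Zhou et al., 2021) tolerate label noise using one output per class. A convex loss that is calibrated for all label distributions needs dimension $k-1$ (Ramaswamy & Agarwal, 2016).

Low-noise assumptions reduce this requirement. Logarithmic dimension suffices when one label has probability above $1/2$ (Ramaswamy et al., 2018; Nueve et al., 2024). Agarwal & Agarwal (2015) obtain low-dimensional surrogates from quantiles, with a nonlinear decoder and no collapse or margin guarantee. Exact collapse is related to the embeddings of Finocchiaro et al. (2020).

The closest result for nearest-prototype decoding is due to Zhang & Scott (2023, Corollary 7). They obtain correct decoding under gap $\delta$ from prototypes of coherence below $\delta/(2-\delta)$. Random prototypes achieve this with $d=O(\delta^{-2}\log k)$. For small $\delta$ and $k\ge\delta^{-2}$, such coherence requires $d=\Omega(\delta^{-2}\log k/\log(1/\delta))$ (Alon, 2009). We reduce the exponent of $1/\delta$ from $2$ to $1$ and strengthen correct decoding to exact collapse.

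Our anchoring condition is a relaxed form of the higher rank antipodality of Naszódi et al. (2023). They, and Lami et al. (2023), construct antipodal sets by perfect hashing. Our lower bound adapts the volume argument of Naszódi et al., which goes back to Danzer & Grünbaum (1962). Our construction borrows count-min estimates (Cormode & Muthukrishnan, 2005), null-space arguments for expanders (Berinde et al., 2008), and codes placed inside hash buckets (Gilbert et al., 2007).

## 3 Preliminaries and Motivation

### 3.1 Preliminaries

The prototypes $W=(w_1,\dots,w_k)$, $k\ge2$, are distinct unit vectors in $\mathbb R^d$. As in the collapse theorems of Zhou et al. (2022), the features $z_1,\dots,z_N$ are free variables. They range over the closed unit ball. Our minimizers lie on the sphere, so the positive results also hold for normalized features. We write $\Delta_k$ for the probability simplex, $e_j$ for its vertices, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural.

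**Margin-based Loss.** For $s>0$ and $\alpha\in\mathbb R^k$,
$$L_\alpha(z,j)=-\log\frac{\exp(sw_j^\top z+\alpha_j)}{\exp(sw_j^\top z+\alpha_j)+\sum_{l\ne j}\exp(sw_l^\top z)}.$$

**Sample Margin.** Let $y_i$ be the clean label of sample $i$, and assume that every class occurs. Then
$$\gamma_{\min}=\min_i\Big(w_{y_i}^\top z_i-\max_{j\ne y_i}w_j^\top z_i\Big).$$

**Label Noise.** For $0<\delta\le1$, let
$$Q_y(\delta)=\{q\in\Delta_k:\ q_y\ge q_j+\delta\ \text{ for all } j\ne y\}.$$
The noise has *gap* $\delta$ if the observed label of each sample $i$ has a distribution $q^{(i)}\in Q_{y_i}(\delta)$. Clean labels have gap $1$, and symmetric noise of rate $\eta<\frac{k-1}{k}$ has gap $1-\frac{\eta k}{k-1}$. Learning with $L$ means minimizing the noisy risk $\frac1N\sum_i\sum_jq^{(i)}_jL(z_i,j)$, which averages over the noise as in Zhou et al. (2022).

We call $(W,L)$ **$\delta$-tolerant** if, for every $y$ and every $q\in Q_y(\delta)$, the unique minimizer of $\sum_jq_jL(z,j)$ on the ball is $w_y$. Equivalently, learning gives $z_i=w_{y_i}$ on every dataset and under every noise with gap $\delta$.

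### 3.2 Theoretical Motivation

The following known bound (cf. Jiang et al., 2024) sets the target for the margin.

**Lemma 3.1.** *If $k\ge d+2$, then $\gamma_{\min}\le1$ for all prototypes and features.*

Choosing better anchors is not enough to obtain tolerance.

**Proposition 3.2.** *If $k\ge3$ and $\delta<1$, then $(W,L_\alpha)$ is not $\delta$-tolerant for any $W$, $s$ and $\alpha$.*

The loss must therefore change. We keep it convex in $z$, as $L_\alpha$ is, so that every local minimizer on the ball is global. Without such a requirement the problem is trivial: the loss $\mathbf 1[z\ne w_j]$ is tolerant even in the plane.

### 3.3 The Anchoring Loss

Let $K=\operatorname{conv}\{w_1,\dots,w_k\}$. For $z\in K$, define
$$U_j(z)=\max\{a_j:\ a\in\Delta_k,\ Wa=z\}.$$
Each $U_j$ is concave and piecewise affine, hence Lipschitz on $K$. Fix $\beta\ge1$ such that every $U_j$ is $\frac\beta2$-Lipschitz. The *anchoring loss* is the convex function
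$$A(z,j)=\min_{a\in\Delta_k}\big\{1-a_j+\beta\|z-Wa\|\big\}.$$
For simplex anchors and $z\in K$, it equals $\frac{k-1}{k}(1-w_j^\top z)$. This is an affine rescaling of the linear loss of Zhou et al. (2022).

**Lemma 3.3 (The anchoring condition).** *Suppose that, for all $z\in K$, $y\in[k]$ and $T\subseteq[k]\setminus\{y\}$,*
$$\sum_{j\in T}U_j(z)\le\Big(1+\frac{\delta|T|}{2}\Big)\big(1-U_y(z)\big).\tag{1}$$
*Then, for all $z\in\mathbb R^d$ and $q\in Q_y(\delta)$,*
$$\frac\delta4\|z-w_y\|\le\frac\delta2A(z,y)\le\sum_jq_j\big[A(z,j)-A(w_y,j)\big]\le A(z,y).\tag{2}$$

## 4 Applications of the Anchoring Loss

### 4.1 Class-imbalanced Learning with Noisy Labels

For a sufficiently large absolute constant $C$, put
$$D(k,\delta)=\begin{cases}C\delta^{-1}\log k,&k\ge e^{1/\delta},\\ C\delta^{-1}\log k\cdot\log\log(8k),&k<e^{1/\delta}.\end{cases}$$

**Theorem 4.1.** *Let $k\ge2$, $0<\delta\le1$ and $d\ge\min\{k-1,D(k,\delta)\}$. There are anchors in $\mathbb S^{d-1}$, depending only on $k,d,\delta$, for which the convex losses $A$ and $L_\alpha+\lambda A$ are $\delta$-tolerant for all $s,\alpha$ and all $\lambda>8s/\delta$.*

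*Hence, for any class sizes and any noise with gap $\delta$, learning with either loss yields $z_i=w_{y_i}$ for all $i$. Moreover:*

1. *If $k\le d+1$, then $\gamma_{\min}=\frac{k}{k-1}$, which is the maximum.*
2. *If $k\ge d+2$, then $\gamma_{\min}\ge1-4\sqrt{\log k/d}\ge1-\sqrt\delta$, while the maximum is at most $1$.*

To obtain (1), sets of size $n$ must be handled with relative error $\varepsilon\approx\delta n$. One family of hash functions does this in dimension $O(n\varepsilon^{-1}\log k)$, so each dyadic scale of $n$ would use the entire budget. For large $k$, we reduce the cost to $O(n\varepsilon^{-1/2}\log k)$ by passing the few labels that collide heavily to a second, coarser family. The costs of the scales then form a geometric series.

### 4.2 The Optimal Feature Dimension

**Theorem 4.2.** *Let $\delta\le1/20$. If $(W,L)$ is $\delta$-tolerant and each $L(\cdot,j)$ is real-valued and convex on the ball, then*
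$$d\ge\frac{\log(\delta(k-1))}{14\,\delta}.$$

Let $d^*(k,\delta)$ be the least dimension that admits a $\delta$-tolerant pair with a convex loss.

**Corollary 4.3.** *If $\delta\le1/20$ and $k\ge\delta^{-2}$, then $\frac{\log k}{42\delta}\le d^*(k,\delta)\le\lceil D(k,\delta)\rceil$. In particular, with absolute constants,*
$$d^*(k,\delta)=\Theta\big(\delta^{-1}\log k\big)\qquad\text{for all }k\ge e^{1/\delta}.$$

### 4.3 Restricted Feature Maps

A network may be unable to realize exact collapse. For this case, Zhou et al. (2022, Theorem 4.4) give an additive risk bound under symmetric noise. The anchoring loss satisfies a multiplicative bound under all noise with gap $\delta$. Let $R_A$ and $R_A^\eta$ be its clean and noisy population risks.

**Proposition 4.4.** *Take the anchors of Theorem 4.1 and any class $\mathcal H$ of measurable feature maps into the ball. If the noise has gap $\delta$ and $\hat\phi$ minimizes $R_A^\eta$ over $\mathcal H$, then $R_A(\hat\phi)\le\frac2\delta\inf_{\phi\in\mathcal H}R_A(\phi)$.*

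## 5 Conclusion

With suitable anchors and one additional convex term, the collapse guarantee of PAL holds for exponentially many classes under instance-dependent noise. For small $\delta$ and $k\ge e^{1/\delta}$, the required dimension is determined up to a constant. We do not know whether the factor $\log\log k$ is needed for smaller $k$. Beyond $k=d+1$, our margin is only shown to be nearly maximal. The constants are not optimized, and we report no experiments.

## References

- Agarwal, A., Agarwal, S. On consistent surrogate risk minimization and property elicitation. COLT, 2015.
- Alcala, J., et al. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.
- Alon, N. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- Berinde, R., Gilbert, A., Indyk, P., Karloff, H., Strauss, M. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton, 2008.
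- Cormode, G., Muthukrishnan, S. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.
- Danzer, L., Grünbaum, B. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.*, 1962.
- Finocchiaro, J., Frongillo, R., Waggoner, B. Embedding dimension of polyhedral losses. COLT, 2020.
- Ghosh, A., Kumar, H., Sastry, P. S. Robust loss functions under label noise for deep neural networks. AAAI, 2017.
- Gilbert, A., Strauss, M., Tropp, J., Vershynin, R. One sketch for all: fast algorithms for compressed sensing. STOC, 2007.
- Jiang, J., et al. Generalized neural collapse for a large number of classes. ICML, 2024.
- Lami, L., Goldwater, D., Adesso, G. A post-quantum associative memory. *J. Phys. A*, 2023.
- Naszódi, M., Szilágyi, Z., Weiner, M. Higher rank antipodality. arXiv:2307.16857, 2023.
- Nueve, E., Waggoner, B., Kimpara, D., Finocchiaro, J. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.
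- Ramaswamy, H. G., Agarwal, S. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- Ramaswamy, H. G., Tewari, A., Agarwal, S. Consistent algorithms for multiclass classification with an abstain option. *Electron. J. Stat.*, 2018.
- Yang, Y., et al. Inducing neural collapse in imbalanced learning. NeurIPS, 2022.
- Zhang, J., Scott, C. Label embedding via low-coherence matrices. arXiv:2305.19470, 2023.
- Zhou, X., Liu, X., Jiang, J., Gao, X., Ji, X. Asymmetric loss functions for learning with noisy labels. ICML, 2021.
- Zhou, X., Liu, X., Zhai, D., Jiang, J., Gao, X., Ji, X. Prototype-anchored learning for learning with imperfect annotations. ICML, 2022.

## Appendix A: Proofs for Theorems and Propositions

### A.1 Proof for Lemma 3.1

By Radon's theorem, two disjoint sets of prototypes have convex hulls with a common point $p$. Some $w_i$ in the first set satisfies $w_i^\top p\ge\|p\|^2$, so $\|w_i-p\|^2\le1-\|p\|^2\le1$. Since $p$ is a convex combination of other prototypes, a feature $z$ of class $i$ has margin at most $(w_i-p)^\top z\le1$. ∎

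### A.2 Proof for Proposition 3.2

Put $E_l=\exp(sw_l^\top z)$. Then
$$\nabla_zL_\alpha(z,j)=\frac{s\sum_{l}E_l(w_l-w_j)}{e^{\alpha_j}E_j+\sum_{l\ne j}E_l}.\tag{3}$$
This is a positive multiple of $G-w_j$, where $G=\sum_lE_lw_l/\sum_lE_l$.

If $w_y$ minimizes a differentiable function on the ball, the gradient there lies in $\mathbb Rw_y$. Apply this with $q=e_y$ and with $q=\frac{1+\delta}2e_y+\frac{1-\delta}2e_j$. Tolerance would place both $G-w_y$ and $G-w_j$, evaluated at $z=w_y$, in $\mathbb Rw_y$. Thus $w_j=-w_y$ for every $j\ne y$, which is impossible for $k\ge3$ distinct prototypes. ∎

### A.3 Proof for Lemma 3.3

Let $\bar z$ be the projection of $z$ onto $K$. We have $A(z,j)=\min_{x\in K}\{1-U_j(x)+\beta\|z-x\|\}$. For $x\in K$, both $\|x-\bar z\|$ and $\|z-\bar z\|$ are at most $\|z-x\|$. The choice of $\beta$ therefore gives
$$1-U_j(\bar z)+\tfrac\beta2\|z-\bar z\|\le A(z,j)\le1-U_j(\bar z)+\beta\|z-\bar z\|.\tag{4}$$
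Distinct unit vectors are extreme points of $K$. Hence $A(w_y,y)=0$, and $A(w_y,j)=1$ for $j\ne y$.

Apply (1) to $T_\omega=\{j\ne y:q_j>\omega\}$, which is empty for $\omega\ge q_y-\delta$. Since $\int_0^\infty|T_\omega|\,d\omega\le1$,
$$\sum_{j\ne y}q_jU_j(\bar z)=\int_0^{q_y-\delta}\sum_{j\in T_\omega}U_j(\bar z)\,d\omega\le\Big(q_y-\frac\delta2\Big)\big(1-U_y(\bar z)\big).$$
Together with (4), this gives
$$\sum_jq_j[A(z,j)-A(w_y,j)]\ge\tfrac\delta2\big(1-U_y(\bar z)\big)+\tfrac\beta2\|z-\bar z\|\ge\tfrac\delta2A(z,y).$$

The first inequality in (2) follows from $\|z-w_y\|\le\|z-Wa\|+2(1-a_y)$ for $a\in\Delta_k$. The last follows from $A(z,j)\le1+\beta\|z-\bar z\|\le1+A(z,y)$ for $j\ne y$. ∎

### A.4 Proof for Theorem 4.1

#### A.4.1 Hash Functions

Put $H=4\log k$. For functions $h_1,\dots,h_t:[k]\to[b]$ and $i\notin I\subseteq[k]$, let
$$X(i,I)=\#\{\ell:\ h_\ell(i)\in h_\ell(I)\}.$$
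A *cell* is a set of the form $h_\ell^{-1}(c)$. Call $I\subseteq P$ *admissible in $P$* if $I\in\{\emptyset,P\}$ or $|P|<\log k$. Every $P$ has at most $k$ admissible subsets.

**Lemma A.1.** *For all integers $t,b\ge1$, there are $h_1,\dots,h_t$ with the following properties. For all distinct $i_1,\dots,i_\kappa$ and all $I_\nu$ admissible in $\{i_1,\dots,i_{\nu-1}\}$,*
$$\sum_\nu X(i_\nu,I_\nu)\le\frac{2t}b\sum_\nu|I_\nu|+\kappa H.\tag{5}$$
*For all $J\subseteq[k]$ and all $I_i$ admissible in $J\setminus\{i\}$,*
$$\sum_{i\in J}X(i,I_i)\le\frac{4t}b\sum_{i\in J}|I_i|+2|J|H.\tag{6}$$

*Proof.* Choose all values independently and uniformly. Given the values at $i_1,\dots,i_{\nu-1}$, the variable $X(i_\nu,I_\nu)$ is a sum of $t$ independent Bernoulli variables with means at most $|I_\nu|/b$. The conditional expectation of $e^{X(i_\nu,I_\nu)}$ is thus at most $\exp(2t|I_\nu|/b)$.

By Markov's inequality, a given instance of (5) fails with probability at most $k^{-4\kappa}$. There are at most $k^{2\kappa}$ instances of length $\kappa$, and $\sum_{\kappa\ge1}k^{-2\kappa}<1$. So some choice satisfies every instance of (5).

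For (6), order $J$ uniformly at random, and let $P_i$ be the set of predecessors of $i$. Then $I_i\cap P_i$ is admissible in $P_i$, and $\mathbb E\,X(i,I_i\cap P_i)\ge X(i,I_i)/2$. Averaging (5) gives (6). ∎

**Lemma A.2.** *Take the functions of Lemma A.1. Let $B\ne\emptyset$ satisfy $\theta:=16|B|/b+4H/t\le1$. There are a set $B'\supseteq B$ with $|B'|<2|B|$ and nonempty sets $R_j\subseteq[t]$, $j\in B'$, such that the functions*
$$p_j(i)=\frac1{|R_j|}\sum_{\ell\in R_j}\mathbf 1[h_\ell(i)=h_\ell(j)]$$
*satisfy*
$$\sum_{j\in B'\setminus\{i\}}p_j(i)\le\theta\qquad\text{for all }i\in[k].\tag{7}$$
*Each $R_j$ contains every $\ell$ with $h_\ell(j)\notin h_\ell(B'\setminus\{j\})$. If $2|B|\le\log k$, then also*
$$\sum_{j\in B'\setminus\{i\}}\Big(p_j(i)-\frac8b\Big)_+\le\frac{4H}t\qquad\text{for all }i\in[k].\tag{8}$$

*Proof.* We use a closure and peeling argument of the kind standard for expanders. Say that $i\notin P$ is *light against $P$* if $X(i,I)\le4t|I|/b+2H$ for every $I$ admissible in $P$.

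Starting from $B$, repeatedly add an element that is not light against the current set. Suppose that $|B|$ additions occur. List $B$ first, with empty sets $I_\nu$, and then the added elements with their violating sets. This contradicts (5) with $\kappa=2|B|$. The process therefore stops at a set $B'$ with $|B'|<2|B|$, against which all outside elements are light.

By (6), every nonempty set contains an element that is light against the rest. Placing such an element last and iterating, we order $B'$ so that each element is light against its predecessors. Let $P_i$ be the set of predecessors of $i$ if $i\in B'$, and let $P_i=B'$ otherwise. Then $X(i,P_i)\le\theta t/2$ for all $i$.

Put $R_j=\{\ell:h_\ell(j)\notin h_\ell(P_j)\}$, so that $|R_j|\ge t/2$. For $j\ne i$, we have $p_j(i)=0$ unless $j\in P_i$. For fixed $\ell$ and $i$, at most one $j\in B'$ has both $\ell\in R_j$ and $h_\ell(j)=h_\ell(i)$. Hence, for $I$ admissible in $P_i$,
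$$\sum_{j\in I}p_j(i)\le\frac{2X(i,I)}t\le\frac{8|I|}b+\frac{4H}t.$$
Taking $I=P_i$ proves (7). If $2|B|\le\log k$, all subsets of $P_i$ are admissible, and $I=\{j\in P_i:p_j(i)>8/b\}$ proves (8). ∎

#### A.4.2 Sets of a Given Size

Let $F$ be a linear space of functions on $[k]$ that contains the constants. Given $a\in\Delta_k$, call $\xi\in F^\perp$ *feasible* if $a+\xi\ge0$. Define
$$u_j=\max\xi_j,\qquad r_j=\max(-\xi_j),$$
with both maxima over feasible $\xi$. Then $u_j\ge0$ and $0\le r_j\le a_j$.

We call $F$ *$(n,\varepsilon)$-separating* if
$$\sum_{j\in T}(a_j+u_j)\le(1+\varepsilon)(1-a_y)$$
for all $a$, all $y$, and all $T\not\ni y$ with $|T|\le n$. Enlarging $F$ preserves this property.

**Lemma A.3.** *Let $n\ge1$ be an integer and $0<\varepsilon\le1$. With absolute implied constants, there exist:*

- *(a) an $(n,0)$-separating space of dimension $O(n\log^2k)$;*
- *(b) an $(n,\varepsilon)$-separating space of dimension $O(n\varepsilon^{-1}\log k)$;*
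- *(c) if $n\le8\log k$, an $(n,\varepsilon)$-separating space of dimension $O(n\varepsilon^{-1/2}\log k)$.*

*Proof.* In each case, $F$ contains the indicators of the $tb$ cells of a family from Lemma A.1, where $b=512n$ and $t\ge64H$ is specified below.

Fix $a,y,T$. Apply Lemma A.2 to $T\cup\{y\}$, which has at most $2n$ elements, so that $\theta\le1/8$. We obtain $S\supseteq T\cup\{y\}$ with $|S|<4n$, and functions $p_j\in F$ for $j\in S$. Put
$$\tau=\sum_{i\notin S}a_i,\qquad\sigma=1-a_y\ge\tau.$$
Since $\sum_{j\in T}a_j\le\sigma-\tau$, it suffices to prove
$$\sum_{j\in S}u_j\le\tau+\varepsilon\sigma,\tag{9}$$
with $\varepsilon$ replaced by $0$ in case (a).

Because $p_j(j)=1$, every feasible $\xi$ satisfies
$$\xi_j=-\sum_{i\ne j}p_j(i)\xi_i,\qquad\text{and therefore}\qquad u_j\le\sum_{i\ne j}p_j(i)r_i.\tag{10}$$
Write $\xi=\xi^+-\xi^-$ for the positive and negative parts. They have equal mass, since $F$ contains the constants. By (10) and (7), $\sum_{j\in S}\xi_j^-\le\frac18\|\xi^+\|_1$. Also $\sum_{i\notin S}\xi_i^-\le\tau$. Consequently,
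$$\|\xi^-\|_1\le2\tau,\qquad\sum_ir_i\le\sigma+r_y\le3\sigma.\tag{11}$$

**Case (a).** Take $t=\lceil64H\rceil$. Random normalized sign vectors, Hoeffding's inequality and a union bound show that, for every $d'\ge1$,
$$\text{there are $k$ unit vectors in $\mathbb R^{d'}$ with pairwise inner products at most }2\sqrt{\log k/d'}.\tag{12}$$
Choose such vectors $c_i$ with $d'=\lceil16\log k\rceil$, so that $c_i^\top c_j\le1/2$ for $i\ne j$. Add to $F$ the product of each cell indicator with each coordinate of $i\mapsto c_i$. The dimension is $O(n\log^2k)$.

For $j\in S$, the function $g_j(i)=p_j(i)(1-2c_i^\top c_j)$ lies in $F$. It satisfies $g_j(j)=-1$ and $0\le g_j(i)\le3p_j(i)$ for $i\ne j$. Orthogonality to $g_j$ gives
$$r_j\le3\sum_{i\ne j}p_j(i)r_i.$$
Summing over $S$ and using (7), we get $\sum_ir_i\le\tau+\frac38\sum_ir_i$, so $\sum_ir_i\le2\tau$. Now (10) gives $\sum_{j\in S}u_j\le\tau/4$, which proves (9).

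**A common step for (b) and (c).** Let
$$B=\{j\in S:\ X(j,S\setminus\{j\})>t/2\}.$$
Apply (6) to $J=S$, with $I_j=S\setminus\{j\}$ for $j\in B$ and $I_j=\emptyset$ otherwise. This gives $t|B|/2\le t|B|/32+8nH$, and thus
$$|B|\le32nH/t.\tag{13}$$

For $j\in S\setminus B$, there are at least $t/2$ indices $\ell$ for which the cell of $j$ contains no other element of $S$. All of them lie in $R_j$. The average of these cell indicators equals $1$ at $j$, vanishes on $S\setminus\{j\}$, and is at most $2p_j$. Arguing as in (10), we get $u_j\le2\sum_{i\notin S}p_j(i)a_i$. By (7),
$$\sum_{j\in S\setminus B}u_j\le\tau/4.\tag{14}$$
It remains to bound the sum over $B$, which we may assume is nonempty.

**Case (b).** Take $t=\lceil64H/\varepsilon\rceil$, which gives the stated dimension. Apply Lemma A.2 to $B$ with the same hash functions. By (13), its parameter $\theta$ is at most $5H/t$. Using (10) for the new functions, and then (11),
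$$\sum_{j\in B}u_j\le\frac{5H}t\cdot3\sigma\le\varepsilon\sigma.$$
With (14), this proves (9).

**Case (c).** Take $t=\lceil512H/\sqrt\varepsilon\rceil$, so that $|B|\le n\sqrt\varepsilon/16$. If $n\sqrt\varepsilon<16$, then $B$ is always empty and we are done. Otherwise, add to $F$ the cell indicators of a second family from Lemma A.1, with
$$b'=\lceil4n\sqrt\varepsilon\rceil,\qquad t'=\lceil12H/\varepsilon\rceil.$$
This family does not depend on $a,y,T$. Both $tb$ and $t'b'$ are $O(n\varepsilon^{-1/2}\log k)$.

We have $16|B|/b'\le1/4$, $4H/t'\le1/3$ and $2|B|\le n/8\le\log k$. So Lemma A.2, applied to $B$ and the second family, gives functions $p'_j$ that satisfy (8) with $b',t'$. For $j\in B$ and feasible $\xi$,
$$\xi_j\le\sum_{i\ne j}p'_j(i)\xi_i^-\le\frac8{b'}\|\xi^-\|_1+\sum_{i\ne j}\Big(p'_j(i)-\frac8{b'}\Big)_+r_i.$$
Maximize over $\xi$ separately for each $j$, and sum. By (8) and (11),
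$$\sum_{j\in B}u_j\le\frac{16|B|}{b'}\tau+\frac{12H}{t'}\sigma\le\frac\tau4+\varepsilon\sigma.$$
With (14), this proves (9). ∎

#### A.4.3 Combining the Scales

Let $m$ be the power of two in $[4/\delta,8/\delta)$. For each $n\in\{1,2,4,\dots,m\}$, choose an $(n,n/m)$-separating space as follows, and let $F$ be the sum of these spaces.

- If $k\ge e^{1/\delta}$, then $m\le8\log k$. Use Lemma A.3(c) for every $n$. The total dimension is $O(\sum_n\sqrt{nm}\,\log k)=O(m\log k)$.
- Otherwise, use part (a) for $n\le m/\log k$, at total cost $O(m\log k)$. Use part (b) for the remaining $O(\log\log(8k))$ values of $n$, at cost $O(m\log k)$ each.

Let $d_0=\dim F$. We fix $C>16$ so large that $2(d_0+1)\le D(k,\delta)$ in both cases.

Now take any $a$, $y$ and $T\not\ni y$. Split $T$ into blocks of size $m$ and a remainder $T_0$. Each full block contributes at most $2(1-a_y)$ to $\sum_j(a_j+u_j)$. Rounding $|T_0|$ up to a power of two shows that the remainder contributes at most $(1+2|T_0|/m)(1-a_y)$. Therefore
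$$\sum_{j\in T}(a_j+u_j)\le\Big(1+\frac{2|T|}m\Big)(1-a_y)\le\Big(1+\frac{\delta|T|}2\Big)(1-a_y).\tag{15}$$

#### A.4.4 The Anchors and the Loss

If $k\le d+1$, use the regular simplex. The $U_j$ are its barycentric coordinates, so (1) holds. At $z_i=w_{y_i}$ the margin is $\frac k{k-1}$, which is maximal by Zhou et al. (2022, Lemma 3.1).

Suppose that $k\ge d+2$, so that $d\ge D(k,\delta)$. Evaluate a basis of $F$ at each $i\in[k]$, scale the resulting vectors into the unit ball by a common factor, and append one coordinate. This gives unit vectors $x_i\in\mathbb R^{d_0+1}$. Since $d-d_0-1\ge d/2$, (12) gives unit vectors $v_i\in\mathbb R^{d-d_0-1}$ with $v_i^\top v_j\le\sqrt{8\log k/d}$ for $i\ne j$. Put $\zeta=\sqrt{\log k/d}$ and
$$w_i=\big(\sqrt{1-\zeta}\,v_i,\ \sqrt\zeta\,x_i\big)\in\mathbb S^{d-1}.$$
For $i\ne j$ we have $w_i^\top w_j\le4\zeta<\sqrt\delta$. The anchors are therefore distinct, and the margin at $z_i=w_{y_i}$ is at least $1-4\zeta$.

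Given $z\in K$ and $y$, choose $a\in\Delta_k$ with $Wa=z$ and $a_y=U_y(z)$. If $a'\in\Delta_k$ also satisfies $Wa'=z$, then $a'-a\in F^\perp$ is feasible. Hence $U_j(z)\le a_j+u_j$, and (15) proves (1).

In both cases Lemma 3.3 applies, so $A$ is $\delta$-tolerant. By (3), the convex loss $L_\alpha$ is $2s$-Lipschitz. For $L=L_\alpha+\lambda A$ and $q\in Q_y(\delta)$, it follows that
$$\sum_jq_j[L(z,j)-L(w_y,j)]\ge\Big(\frac{\lambda\delta}4-2s\Big)\|z-w_y\|.$$
The right side is positive for $z\ne w_y$, so $L$ is $\delta$-tolerant. The noisy risk separates over the samples, so its unique minimizer is $z_i=w_{y_i}$ for all $i$, whatever the class sizes. ∎

### A.5 Proof for Theorem 4.2 and Corollary 4.3

Write $L_j(z)=L(z,j)-L(w_j,j)$ and $M_{ij}=L_j(w_i)$. Tolerance at $q=e_j$ gives $L_j\ge0$, and $M_{ij}>0$ for $i\ne j$. Rescale the loss so that $\max_{i,j}M_{ij}=1$. By convexity, $L_j\le1$ on $K$.

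Let $\rho=\delta/(1-\delta)$. For $T\not\ni y$, the distribution
$$q=\delta e_y+\frac{1-\delta}{|T|+1}\sum_{j\in T\cup\{y\}}e_j$$
lies in $Q_y(\delta)$. Optimality of $w_y$ gives, for all $z\in K$,
$$\sum_{j\in T}\big(M_{yj}-L_j(z)\big)\le\big(1+\rho(|T|+1)\big)L_y(z).\tag{16}$$

Taking $T=\{i\}$ and $z=w_i$ shows that $M_{yi}\le M_{iy}+2\rho$ for all $i\ne y$. For distinct $y,i,j$, taking $T=\{i,j\}$ and $z=w_i$ shows that
$$M_{yj}-M_{ij}\le M_{iy}-M_{yi}+3\rho\le5\rho.$$
Thus off-diagonal entries in the same column differ by at most $5\rho$. Fix $y$ such that column $y$ contains the entry $1$. Then $M_{jy}\ge1-5\rho$, and hence $M_{yj}\ge1-7\rho$, for all $j\ne y$.

Since $\delta\le1/20$, we have $9\rho<1/2$. For $j\ne y$, put
$$K_j=9\rho\,w_j+(1-9\rho)K\subseteq K.$$
Convexity gives $L_j\le1-9\rho$ on $K_j$. If a point belongs to $K_j$ for every $j\in T$, then (16) gives $2\rho|T|\le1+\rho(|T|+1)$, that is, $|T|\le1/\delta$.

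So the $k-1$ sets $K_j$ cover each point of $K$ at most $1/\delta$ times. Comparing volumes in the affine hull of $K$, whose dimension is at most $d$, we obtain
$$(k-1)(1-9\rho)^d\le1/\delta.$$
The inequality $1-x\ge4^{-x}$ on $[0,1/2]$ gives $1-9\rho\ge e^{-14\delta}$. Theorem 4.2 follows.

For the corollary, $k\ge\delta^{-2}\ge400$ implies $\delta(k-1)\ge(k-1)/\sqrt k\ge k^{1/3}$, which gives the lower bound. The upper bound is Theorem 4.1. The last assertion follows because $e^{1/\delta}\ge\delta^{-2}$. ∎

### A.6 Proof for Proposition 4.4

Let $c$ be the probability that the observed label is wrong. Taking expectations in (2) gives
$$\tfrac\delta2R_A(\phi)\le R_A^\eta(\phi)-c\le R_A(\phi)\qquad\text{for all }\phi\in\mathcal H.$$
Hence $\frac\delta2R_A(\hat\phi)\le R_A^\eta(\hat\phi)-c\le R_A^\eta(\phi)-c\le R_A(\phi)$ for every $\phi\in\mathcal H$. ∎
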